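\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools, mathrsfs}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spanop}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\win}[1]{#1^{\langle L\rangle}}

\title{\LARGE \bf Persistent excitation by a single sinusoid:\\
A signal generator fundamental lemma for nonlinear systems with folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

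\begin{document}
\maketitle

\begin{abstract}
A low-dimensional signal generator can give informative data from a stable linear system of high order, but only through the transient.
We show that this limitation disappears for a broad class of single-input analytic nonlinear systems, in discrete and in continuous time.
The class is defined by a fold condition: every eigenvalue of the linearization can be continued, along the complex equilibrium curve, to a saddle-node.
The condition holds for almost all polynomial systems of degree at least two with an additive input, and for nondegenerate polynomial Lur'e systems.
Given such a system with a nondegenerate equilibrium, and a finite dictionary of entire functions, a multisine gives informative data for almost all amplitudes, time scales, and initial conditions if and only if it passes a test that does not involve the dynamics.
If the equilibrium is exponentially stable, the steady state itself is persistently exciting, apart from isolated time scales and amplitudes.
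In particular, one sinusoid excites any number of independent functions of the state and the input, whatever the order of the system.
For almost all of the polynomial systems above, in continuous time and with polynomial dictionaries, we obtain informativity from every initial condition without any stability assumption.
\end{abstract}

\section{Introduction}
Data-driven control and adaptive estimation both need a condition on the input under which an experiment succeeds.
For linear systems, this condition grows with the size of the system.
Willems' fundamental lemma recovers the length-\(L\) behavior of a controllable system of order \(n\) from an input that is persistently exciting of order \(L+n\)~\cite{WRMD}.
This order cannot be lowered if all systems and initial conditions are to be covered~\cite{MPD,SWC}.
Similarly, in adaptive control, the reference needs as many spectral lines as there are unknown parameters~\cite{BS}.

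Yang and Lee~\cite{YL} described the input by a signal generator of dimension \(N_g\).
They proved that \(N_g\ge L\) suffices for almost all initial conditions, provided that the generator and the system have disjoint spectra.
Since the input windows span \(\R^L\) only if \(N_g\geq L\), the system order then costs nothing.
Their proof splits the state as \(x=\Pi w+\bar x\), where \(w\) is the generator state, and takes the missing directions from the transient \(\bar x\).
For a stable system, the gain is therefore temporary.
Every trajectory approaches the steady state \(x=\Pi w\), where the data span at most \(N_g\) dimensions.

This raises two questions.
Does the principle of~\cite{YL} extend to nonlinear systems, where the data must separate many nonlinear functions?
And can the nonlinearity replace the transient, so that the excitation persists?

It is a familiar observation that nonlinear systems create harmonics and so ask less of the input spectrum~\cite{Ag}.
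For adaptive tracking of output-feedback and strict-feedback systems, Lin and Kanellakopoulos~\cite{LK1,LK2} showed that nonlinearities can reduce the richness required of the reference.
Harmonics alone do not answer our questions, however.
The steady-state response to a sinusoid is a closed curve, usually without a closed form, and one must prove that it satisfies no relation among the chosen functions.
Other excitation results treat structured classes of systems~\cite{ALM}, random inputs and noise~\cite{MGDL}, or autonomous systems~\cite{PSA,SF}.
The zero-one law of~\cite{BHOT} says that, in an analytic family of experiments, either none or almost all are informative.
For the family of sinusoids, the difficulty is to decide which alternative holds.

We answer both questions positively for single-input analytic systems that satisfy a \emph{fold condition} on their equilibria.
The folds may be complex, so the real dynamics can be as simple as those of \(\dot x=-x-x^3+u\).
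The idea is to expand the nonlinear counterpart of \(\Pi w\), which defines the moment in~\cite{As}, in powers of the frequency.
At a fold, this expansion is governed by the Airy equation, as is classical in singular perturbation theory~\cite{MR,KS}, and it diverges.
We show that the divergence forces every relation satisfied by the steady state to be stationary along the critical eigenvector.
Analytic continuation carries this property to all other eigenvectors, and the relation must then be trivial.

The contributions are as follows.
\begin{enumerate}[label=(\alph*)]
\item We introduce the fold condition. We verify it, in every order, for almost all polynomial systems of degree \(d\geq2\) with an additive input and for nondegenerate polynomial Lur'e systems (Section~III).
\item Under this condition, we characterize the multisine generators that give informative data for almost all amplitudes, time scales, and initial conditions. For a stable equilibrium, the excitation persists in steady state. One sinusoid suffices for entire functions of \((x,u)\), and \(L\) sinusoids are necessary and sufficient to cover all dictionaries of depth \(L\) (Section~IV).
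\item For almost all continuous-time polynomial systems as in (a) and polynomial dictionaries, almost every amplitude and time scale works from \emph{every} initial condition (Section~V).
\end{enumerate}
We know of no earlier open-loop guarantee for a general class of nonlinear systems in which the number of sinusoids needed for persistent excitation is independent of both the order and the number of parameters.
Section~II fixes the setting, Section~VI concludes, and the Appendix contains the local analysis at a fold.

\textit{Notation:}
Subscripts such as \(f_x\) denote partial derivatives.
\(R[[z]]\) and \(R((z))\) denote formal power series and formal Laurent series over \(R\).
\(\M(Y)\) is the field of meromorphic functions on a connected complex manifold \(Y\).
A tuple of numbers is \emph{generic} if its entries are algebraically independent over \(\Q\).
Almost all real tuples are generic, in the sense of Lebesgue measure.

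\section{Preliminaries}
We treat both time domains together.
Let \(\delta z=\dot z\) in continuous time (CT) and \(\delta z(t)=z(t+1)-z(t)\) in discrete time (DT).
Then \(\delta e^{i\nu t}=\mu(\nu)e^{i\nu t}\), with \(\mu(\nu)=i\nu\) in CT and \(\mu(\nu)=e^{i\nu}-1\) in DT.
Consider
\begin{equation}\label{eq:sys}
\delta x=f(x,u),\qquad x\in\R^n,\quad u\in\R,
\end{equation}
where \(f\) is holomorphic on an open set \(\Omega\subset\C^{n+1}\) containing \(\R^{n+1}\), and real on \(\R^{n+1}\).

\subsection{Data representation of nonlinear systems}
Let \(\win{z}\coloneqq(z,\delta z,\ldots,\delta^{L-1}z)\).
This is a jet in CT, and an invertible linear transform of the usual \(L\)-window in DT.
A \emph{dictionary of depth \(L\)} is an entire map \(\phi:\C^{n+L}\to\C^p\) that is real on \(\R^{n+L}\) and has linearly independent components.
Its regressor along a trajectory is
\[
\varphi(t)\coloneqq\phi(x(t),\win{u}(t)).
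\]
The trajectory is \emph{informative for \(\phi\)} if the vectors \(\varphi(t)\), \(t\geq0\), span \(\R^p\).
In CT our trajectories are analytic, so any time interval then suffices.
The regressor is \emph{persistently exciting} (PE) if there are \(T,\epsilon>0\) with
\[
\int_t^{t+T}\varphi(\tau)\varphi(\tau)^\top d\tau\succeq\epsilon I\qquad\text{for all }t\ge0,
\]
with a sum in place of the integral in DT.
For \(L=1\) and \(f=H\phi\), informativity means that the input--state data determine the matrix \(H\).

Input--output data are also covered.
Let \(y=h(x,u)\) with \(f,h\) entire.
Then \((\win u,\win y)=\Lambda(x,\win u)\) for an entire map \(\Lambda\), and \(\mathscr B_L=\Lambda(\R^{n+L})\) is the set of all input--output windows.
For an entire feature map \(\Psi\), let \(\phi\) be a basis of the span of the components of \(\Psi\circ\Lambda\).
Informativity for \(\phi\) is then equivalent to
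\begin{equation}\label{eq:io}
\spanop\{\Psi(\win u(t),\win y(t)):t\ge0\}=\spanop\Psi(\mathscr B_L).
\end{equation}
For a linear system and \(\Psi=\mathrm{id}\), this is the conclusion of Willems' lemma.

\subsection{Inputs generated by signal generators}
Throughout, \(v\) is a nonconstant real multisine,
\[
v(\theta)=L_ge^{S_g\theta}w_0=\sum\nolimits_{\nu}v_\nu e^{i\nu\theta},
\]
with \(N_g\) distinct real exponents \(\nu\) and \(v_\nu\neq0\).
We apply
\begin{equation}\label{eq:input}
u(t)=u_e+a\,v(\omega t),
\end{equation}
where \(u_e\) is a fixed operating point, \(a\) is the amplitude, and \(\omega\) is the time scale.
We can write \(\win u(t)=U(\omega t,a,\omega)\), where the entire map \(U(\theta,a,\omega)\) is the window at \(t=0\) of \(u_e+av(\theta+\omega t)\).

We call \(v\) \emph{rich for \(\phi\)} if, for some real \((a,\omega)\),
\[
\spanop\{\phi(x,U(\theta,a,\omega)):x\in\R^n,\ \theta\in\R\}=\R^p.
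\]
The state is a free variable here, so richness does not involve the dynamics.
It is clearly necessary for informativity.
For \(\phi=(x,\win u)\) and \(u_e=0\), it is the condition \(N_g\ge L\) of~\cite{YL}.

\begin{lemma}\label{lem:rich}
The following hold for dictionaries of depth \(L\).
\begin{enumerate}[label=(\alph*)]
\item If \(v=\sum_{j=1}^L\sin\nu_j\theta\) with rationally independent \(\nu_j\), then \(v\) is rich for every dictionary.
\item If \(v\) is a constant plus \(N<L\) sinusoids, then, for large \(D\), \(v\) is not rich for the monomials of degree at most \(D\).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take \(a=1\) and \(\omega\) such that the numbers \(\mu_j=\mu(\nu_j\omega)\) are distinct.
By Kronecker's theorem, the closure of \(U(\R,1,\omega)\) is a translate of the image of
\(\vartheta\mapsto(\operatorname{Im}\sum_j\mu_j^ke^{i\vartheta_j})_{k=0}^{L-1}\), \(\vartheta\in\R^L\).
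In the Jacobian determinant of this map, the coefficient of \(e^{i(\vartheta_1+\cdots+\vartheta_L)}\) is \(2^{-L}\det[\mu_j^k]\neq0\).
So the image has an interior point, and the claim follows from analyticity of \(\phi\).

(b) For any \((a,\omega)\), the \(\binom{D+L}{L}\) monomials in \(U\), as functions of \(\theta\), lie in a space of dimension at most \((2D+1)^N\).
\end{proof}

The count in (b) also applies to the steady state of a linear system, where \(x\) is a multisine too.
There, \(L+n\) sinusoids are needed to cover all polynomial dictionaries.

\section{Systems whose modes reach a fold}
\subsection{The fold condition}
Let \(J\coloneqq f_x\).
An \emph{equilibrium curve} \(\E\) is a connected component of
\[
\{e=(x,u)\in\Omega: f(e)=0,\ \rank[J(e)\ \ f_u(e)]=n\}.
\]
It is a Riemann surface, and \(u\) is a local coordinate on it exactly where \(J\) is invertible.
A point \(e^*=(x^*,u^*)\in\E\) is a \emph{fold} if \(0\) is an algebraically simple eigenvalue of \(J(e^*)\) whose left and right eigenvectors \(\ell\) and \(r\) satisfy
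\[
\ell f_u(e^*)\ne0,\qquad \ell f_{xx}(e^*)[r,r]\neq0.
\]
This is the usual saddle-node condition, except that \(e^*\) may be complex.
Near \(e^*\), the zero eigenvalue and its eigenvector extend to holomorphic functions \(\lambda^*(e)\) and \(r^*(e)\), with \(\ell r^*=1\).
The function \(u-u^*\) has a double zero at \(e^*\), so \(\det J\not\equiv0\) on a curve that contains a fold.

We say that \(\E\) satisfies the \emph{fold condition at \(u_e\)} if the following holds.
\begin{list}{}{\leftmargin=3mm \rightmargin=3mm}
\item\itshape
Whenever \(\det(\lambda I-J(e))=P(\lambda,e)\tilde P(\lambda,e)\), where \(P,\tilde P\) are monic in \(\lambda\) with coefficients holomorphic on \(\E\) and \(\deg P\geq1\), there is a fold \(e^*\in\E\) with \(u^*\ne u_e\) and \(P(0,e^*)=0\).
\end{list}
The roots of an irreducible factor are analytic continuations of one another.
So the condition says that every eigenvalue can be continued to the vanishing eigenvalue of such a fold.
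If the characteristic polynomial is irreducible, one such fold is enough.

\begin{assumption}\label{ass:fold}
The system~\eqref{eq:sys} has a real equilibrium \(e_0=(x_e,u_e)\) at which \(A\coloneqq J(e_0)\) is invertible, and the equilibrium curve through \(e_0\) satisfies the fold condition at \(u_e\).
\end{assumption}

We use the condition through the following analogue of the Popov--Belevitch--Hautus test.

\begin{lemma}\label{lem:pbh}
Let \(\E\) satisfy the fold condition at \(u_e\).
If a row vector \(g\in\M(\E)^{1\times n}\) satisfies \(gr^*\equiv0\) near every fold with \(u^*\ne u_e\), then \(g=0\).
\end{lemma}
\begin{proof}
Suppose \(g\neq0\).
Let \(P\) be the monic polynomial over \(\M(\E)\) of least degree \(m\geq1\) with \(gP(J)=0\).
It divides the characteristic polynomial.
The coefficients of \(P\) and of its cofactor are symmetric functions of eigenvalues, so they are locally bounded and hence holomorphic.
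Take a fold \(e^*\) with \(u^*\neq u_e\) and \(P(0,e^*)=0\).
Near \(e^*\), we have \(P=(\lambda-\lambda^*)P_1\) with \(P_1\) monic.

The rows \(g,gJ,\ldots,gJ^{m-1}\) are independent outside a discrete subset of \(\E\).
At the remaining points near \(e^*\), the row \(g_1=gP_1(J)\) is therefore a nonzero left eigenvector for the simple eigenvalue \(\lambda^*\).
Hence \(g_1r^*\neq0\).
This contradicts \(g_1r^*=P_1(\lambda^*)gr^*=0\).
\end{proof}

\subsection{Almost all polynomial systems satisfy the condition}
Consider
\begin{equation}\label{eq:poly}
\delta x=b(x)+Bu,
\end{equation}
where \(B\in\R^n\) and \(b\) ranges over all polynomial maps of degree at most \(d\).
Let \(b_d\) be the homogeneous part of degree \(d\).

\begin{lemma}\label{lem:generic}
Let \(n\ge1\) and \(d\geq2\), and let the coefficients of \((b,B)\) be generic.
Then \(b_d\) has no zero in \(\C^n\setminus\{0\}\), the complex equilibria form a nonempty smooth algebraic curve, and \(J\) is invertible at the equilibria with \(u=0\).
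Every component of this curve satisfies the fold condition at \(u_e=0\).
\end{lemma}
\begin{proof}
For fixed \((x,u)\), the linear map from \((b,B)\) to \((f,J,f_{xx},B)\), evaluated at \((x,u)\), is onto.
The equations \(f=0\) and \(\det J=0\) define an irreducible set of codimension \(n+1\) in its target.
Folds form a nonempty Zariski open subset of this set.
Hence, the tuples \((b,B,x,u)\) for which \((x,u)\) is an equilibrium with \(\det J=0\) that is not a fold, or has \(u=0\), have codimension at least \(n+2\).
Their projection to the coefficients lies in a proper subvariety defined over \(\Q\).
So, for generic coefficients, every equilibrium with \(\det J=0\) is a fold with \(u\neq0\).
In particular, the set of equilibria is smooth and of dimension one.

The resultant of \(b_d\) is nonzero, so \(b_d\) has no nontrivial zero and \(b:\C^n\to\C^n\) is onto.
The critical values of \(b_d\) lie in a proper subvariety defined over the coefficients of \(b_d\), and \(B\) avoids it.
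By homogeneity, the Jacobian of \(b_d\) is invertible at every \(\xi\neq0\) with \(b_d(\xi)\in\C B\).

Let \(e\to\infty\) in a component \(\E\).
Then \(|x|\to\infty\), and every limit \(\xi\) of \(x/|x|\) satisfies \(b_d(\xi)\in\C B\).
So all limits of \(J/|x|^{d-1}\) are invertible, and all eigenvalues of \(J\) tend to infinity.
For any factor \(P\) of positive degree, it follows that \(|P(0,e)|\to\infty\).
By the minimum modulus principle, \(P(0,\cdot)\) has a zero on \(\E\), which is a fold with \(u\ne0\).
\end{proof}

\subsection{Lur'e systems and mechanical examples}
One scalar nonlinearity can already be enough. Consider
\begin{equation}\label{eq:lure}
\delta x=A_0x+B(u+\psi(Cx)),
\end{equation}
where \((A_0,B,C)\) is minimal, \(A_0\) is invertible, and \(\psi\) is a polynomial of degree at least two.
Let \(G(\lambda)=C(\lambda I-A_0)^{-1}B\).

\begin{lemma}\label{lem:lure}
Suppose that \(G(0)\neq0\) and \(G'(0)\ne0\).
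Suppose also that \(\Gamma(y)\coloneqq y/G(0)-\psi(y)\) satisfies \(\Gamma''\neq0\) and \(\Gamma\neq u_e\) at each complex zero of \(\Gamma'\).
Then Assumption~\ref{ass:fold} holds for every real equilibrium of~\eqref{eq:lure} with input \(u_e\).
\end{lemma}
\begin{proof}
The equilibria form one curve, given by \(x=-A_0^{-1}By/G(0)\) and \(u=\Gamma(y)\) for \(y\in\C\).
Write \(G=q_1/q_0\) with \(q_0=\det(\lambda I-A_0)\). Then
\[
\det(\lambda I-J)=q_0(\lambda)-\psi'(y)q_1(\lambda).
\]
So \(J\) is singular exactly when \(\Gamma'(y)=0\), and its zero eigenvalue is then simple because \(G'(0)\ne0\).
With \(r=A_0^{-1}B\) and \(\ell=CA_0^{-1}\), we get \(\ell f_u=-G(0)\) and \(\ell f_{xx}[r,r]=G(0)^3\Gamma''(y)\).
Thus, all singular equilibria are folds with \(u^*\neq u_e\).

In a factorization \(P\tilde P\), the coefficients are entire in \(y\) with polynomial growth, so they are polynomials.
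Also, \(\deg_yP+\deg_y\tilde P=\deg\psi'\).
If \(P(0,\cdot)\) had no zero, it would be constant, and \(q_1(0)\ne0\) would give \(\deg\tilde P(0,\cdot)=\deg\psi'\).
Then \(P\) would not depend on \(y\) and would divide both \(q_0\) and \(q_1\), contrary to minimality.
\end{proof}

For example, the Duffing oscillator \(\ddot y+c\dot y+k_1y+k_3y^3=u\) with \(ck_1k_3\neq0\) satisfies Assumption~\ref{ass:fold} at the origin.
So does the pendulum \(\ddot y+c\dot y+\sin y=u\) with \(c\neq0,\pm2\).
Indeed, \(y=\pi/2\) is a fold, and \(\lambda^2+c\lambda+\cos y\) is irreducible because its discriminant has simple zeros.

\section{A fundamental lemma independent of the system order}
\subsection{The formal steady state}
Let \(\E\) satisfy the fold condition at \(u_e\).
Fix a disc \(\Theta\subset\C\) on which \(v\) and \(v'\) have no zeros, and let
\[
Y\coloneqq\E\times\Theta,\qquad a\coloneqq(u-u_e)/v(\theta).
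\]
On the dense open set \(Y^\circ=\{\det J\ne0\}\), the functions \((a,\theta)\) are local coordinates.
Let \(\partial\) be the derivative in \(\theta\) at fixed \(a\).
In terms of the two factors of \(Y\), it is \(\partial_\theta+av'(\theta)\,d/du\), so it is a derivation of \(\M(Y)\).
We regard \(\omega\) as a formal variable and set
\[
\Delta\coloneqq\omega\partial\ \ \text{in CT},\qquad \Delta\coloneqq e^{\omega\partial}-1\ \ \text{in DT}.
\]
Thus, \(\Delta\) represents \(\delta\) on functions of \(\theta=\omega t\).

The \emph{formal steady state} is the series \(\hat x=\sum_{k\geq0}\hat x_k\omega^k\) satisfying
\begin{equation}\label{eq:formal}
\Delta\hat x=f(\hat x,u),
\end{equation}
where \(\hat x_0\) is the \(x\)-coordinate on \(\E\).
Here and below, \(\hat x\) is substituted into a function by Taylor expansion at \(\hat x_0\).
The coefficient of \(\omega^k\) in~\eqref{eq:formal} expresses \(J\hat x_k\) through earlier coefficients.
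So \(\hat x\) exists and is unique, and each \(\hat x_k\in\M(Y)^n\) is holomorphic on \(Y^\circ\).
Equation~\eqref{eq:formal} takes the place of the Sylvester equation in~\cite{YL}.

For a dictionary \(\phi\), let \(\hat\varphi\coloneqq\phi(\hat x,U(\theta,a,\omega))\) and
\[
\hat W\coloneqq\det[\hat\varphi\ \ \Delta\hat\varphi\ \cdots\ \Delta^{p-1}\hat\varphi]\in\M(Y)[[\omega]].
\]
The following proposition is the core of the paper.

\begin{proposition}\label{prop:formal}
If \(\E\) satisfies the fold condition at \(u_e\) and \(v\) is rich for \(\phi\), then \(\hat W\neq0\).
\end{proposition}
\begin{proof}
Suppose \(\hat W=0\).

\emph{Step 1: a formal relation.}
On the field \(\M(Y)((\omega))\), either \(\Delta\) is a derivation or \(1+\Delta\) is an automorphism.
Comparing lowest-order terms gives \(\ker\Delta=\ker\partial\).
In a differential or difference field, a Wronskian or Casoratian vanishes only if its arguments are linearly dependent over the constants~\cite{PS,Co}.
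So there is a nonzero \(c\in\M(Y)[[\omega]]^p\) with \(\partial c=0\) and \(c^\top\hat\varphi=0\).
In any coordinate bidisc having \(a\) as one coordinate, the coefficients of \(c\) are meromorphic functions of \(a\) alone.
Hence, they are all finite outside a countable set of values of \(a\).
For a multi-index \(\iota\), put
\[
\Phi^\iota(x)\coloneqq c^\top(\partial_x^\iota\phi)(x,U(\theta,a,\omega)).
\]
We know that \(\Phi^0(\hat x)=0\).

\emph{Step 2: if \(\Phi^\iota(\hat x)=0\), then \(\Phi^\iota_x(\hat x)=0\).}
Otherwise, let \(g\in\M(Y)^{1\times n}\) be the first nonzero coefficient of the series \(\Phi_x^\iota(\hat x)\).
Let \(e^*\) be a fold with \(u^*\neq u_e\).
At a point of \(\{e^*\}\times\Theta\), we have \(\partial_\theta a=-(u^*-u_e)v'/v^2\neq0\).
So \((e,a)\) identifies a neighborhood of this point with a bidisc \(D_1\times D_2\).
We take it so small that \(0\notin D_2\), \(r^*\) is defined on \(D_1\), and \(J\) is invertible on \(D_1\setminus\{e^*\}\).

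Fix \(a\in D_2\) outside the countable set of Step~1, and let \(\theta_a\) be the value of \(\theta\) at \((e^*,a)\).
Near this point, the slice \(D_1\times\{a\}\) is the zero set of
\[
F(x,\tau)\coloneqq f(x^*+x,\;u_e+av(\theta_a+\tau)),
\]
and \(\ell F_\tau(0,0)=av'(\theta_a)\,\ell f_u(e^*)\ne0\).
On the slice, \(c\) is an element of \(\C[[\omega]]^p\), so \(\Phi^\iota(x^*+x)\) is a formal power series in \((x,\tau,\omega)\).
Lemma~\ref{lem:local} in the Appendix gives \(\Phi^\iota_x(\hat x)\hat r=0\) on the slice, where \(\hat r=r^*+O(\omega)\).
Thus, \(gr^*=0\) on the slice.
Such slices are dense in the bidisc, so \(gr^*\equiv0\) on \(D_1\times\Theta\) by the identity theorem.

Now choose \(\theta_1\) such that \(g\) is holomorphic and nonzero at some point of \(\E\times\{\theta_1\}\).
Then \(g(\cdot,\theta_1)\) is a nonzero meromorphic row on \(\E\) that annihilates \(r^*\) near every fold with \(u^*\neq u_e\).
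This contradicts Lemma~\ref{lem:pbh}.

\emph{Step 3: the relation holds for every \(x\).}
By induction, \(\Phi^\iota(\hat x)=0\) for all \(\iota\).
Take a bidisc in \(Y^\circ\) with coordinates \((a,\theta)\), and a value of \(a\) at which \(c\) is finite and nonzero.
For fixed \(\theta\), the series \(\Phi^0(x)\) has coefficients that are entire in \(x\).
If it had a first nonzero coefficient, the equations \(\Phi^\iota(\hat x)=0\) would make all derivatives of that coefficient vanish at \(\hat x_0\), which is impossible.
Hence,
\[
c(a,\omega)^\top\phi(x,U(\theta,a,\omega))=0\quad\text{in }\C[[\omega]]
\]
for all \(x\), all \(\theta\) in a disc, and all but countably many \(a\) in a disc.
For such \(a\) and any \(p\) such pairs \((x^j,\theta^j)\), the function
\[
\det\big[\phi(x^j,U(\theta^j,a,\omega))\big]_{j=1}^p
\]
therefore has zero Taylor series in \(\omega\).
It is entire in all its arguments, so it vanishes identically.
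This contradicts richness.
\end{proof}

\subsection{New fundamental lemma}
We now return to actual trajectories.
Call \(e_0\) \emph{stable} if \(\delta z=Az\) is exponentially stable.
For a given \(\omega\), a \emph{steady-state branch} is a family \(\pi_a\) of almost periodic solutions of~\eqref{eq:sys} and~\eqref{eq:input} on the whole time axis, indexed by an open interval \(\mathcal I\ni0\), such that
\begin{itemize}
\item \(\pi_0\equiv x_e\), and \(a\mapsto\pi_a\) is continuous in the supremum norm;
\item the linearization along each \(\pi_a\) is uniformly exponentially stable.
\end{itemize}
If \(e_0\) is stable, such a branch exists for small \(|a|\) by the implicit function theorem, and it attracts all solutions starting near \(x_e\).
If the system is globally contracting in a constant metric, uniformly in \(u\), then one can take \(\mathcal I=\R\), and the branch attracts all solutions; see, e.g.,~\cite{PPWN,TRK}.

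\begin{theorem}\label{thm:main}
Suppose that the system~\eqref{eq:sys}, in CT or DT, satisfies Assumption~\ref{ass:fold} and is driven by~\eqref{eq:input}.
The following hold for every dictionary \(\phi\).
\begin{enumerate}[label=(\alph*)]
\item If \(v\) is not rich for \(\phi\), then no \((a,\omega,x(0))\) gives an informative trajectory.
\item If \(v\) is rich for \(\phi\), then the trajectory is informative for almost all \((a,\omega,x(0))\in\R^{n+2}\).
\item If \(v\) is rich for \(\phi\) and \(e_0\) is stable, then there is a closed discrete set \(\mathcal F\subset\R\) with the following property.
Let \(\omega\notin\mathcal F\), and let \((\pi_a)_{a\in\mathcal I}\) be a steady-state branch.
For all \(a\) outside a set with no accumulation point in \(\mathcal I\), the regressor is PE along \(\pi_a\) and along every solution that converges to \(\pi_a\).
For \(v=\sin\theta\), the set \(\mathcal F\) is finite (modulo \(2\pi\) in DT).
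\end{enumerate}
\end{theorem}

Part (c) covers all sufficiently small \(a\neq0\), so the trajectory need not come near a fold.
Combining the theorem with Lemma~\ref{lem:rich} gives the exact number of sinusoids.

\begin{corollary}\label{cor:count}
Under Assumption~\ref{ass:fold}, the least number of sinusoids in a multisine for which the conclusion of Theorem~\ref{thm:main}~(b) holds for every dictionary of depth \(L\) is \(L\), whatever \(n\) is.
The same is true of the conclusion of (c) if \(e_0\) is stable.
In particular, these conclusions hold for \(u=u_e+a\sin\omega t\) and every dictionary \(\phi(x,u)\).
\end{corollary}

Thus, \(L\) sinusoids give the input--output property~\eqref{eq:io}, and a generator of dimension two identifies any model \(f=H\phi(x,u)\) in this class from steady-state input--state data.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from the definition of richness.
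For the other parts, we compare \(\hat x\) with the expansion in the amplitude.

Look for a solution \(X=x_e+\sum_{j\geq1}a^jX_j(\theta,\omega)\) of \(\Delta X=f(X,u_e+av)\).
The coefficient of \(a^j\) equates \((\Delta-A)X_j\) with a polynomial in \(v,X_1,\ldots,X_{j-1}\).
We solve these equations by finite sums
\begin{equation}\label{eq:volterra}
X_j(\theta,\omega)=\sum\nolimits_\nu X_{j\nu}(\omega)e^{i\nu\theta}.
\end{equation}
Each \(X_{j\nu}\) is a polynomial in the entries of finitely many matrices \((\mu(\nu'\omega)I-A)^{-1}\).
It is analytic near \(\omega=0\), and on all of \(\R\) if \(e_0\) is stable.

Expanding in \(\omega\) makes \(X\) a formal series in \((a,\omega)\) whose coefficients are entire in \(\theta\).
Expanding the coefficients of \(\hat x\) in \(a\) along \(\{e_0\}\times\Theta\subset Y^\circ\) gives a second formal solution with constant term \(x_e\).
The two agree because \(A\) is invertible.
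Since \(Y\) is connected, Proposition~\ref{prop:formal} shows that the expansion of \(\hat W\) is nonzero.
Its coefficients are entire in \(\theta\), so we may regard \(\hat W\) as a nonzero element of \(\R[[\theta,a,\omega]]\).

There is a \(k\geq0\) with \(\Delta^k\hat W|_{\theta=0}\neq0\).
This is clear in CT.
In DT, we would otherwise have \(\hat W(t\omega,a,\omega)=0\) for all integers \(t\ge0\).
Each homogeneous part of \(\hat W\) would then vanish on infinitely many planes, and hence be zero.

For a real-analytic function \(S(x,\theta,a,\omega)\), let
\[
\D S\coloneqq
\begin{cases}
S_xf+\omega S_\theta&\text{in CT},\\
S(x+f,\theta+\omega,a,\omega)-S&\text{in DT},
\end{cases}
\]
where \(f=f(x,u_e+av(\theta))\).
The operator \(\D\) acts as \(\delta\) along trajectories, and as \(\Delta\) after substitution of \(X\) for \(x\).
With \(\phi=\phi(x,U)\), define
\begin{equation}\label{eq:W}
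W\coloneqq\det[\phi\ \ \D\phi\ \cdots\ \D^{p-1}\phi]
\end{equation}
and \(V(x,a,\omega)\coloneqq(\D^kW)(x,0,a,\omega)\).
If a trajectory is not informative, then \(W\) vanishes along it, so \(V(x(0),a,\omega)=0\).
On the other hand,
\begin{equation}\label{eq:V}
V(X|_{\theta=0},a,\omega)=\Delta^k\hat W|_{\theta=0}\neq0.
\end{equation}
Thus, \(V\) is a nonzero real-analytic function on \(\R^{n+2}\).
Its zero set has measure zero, which proves (b).

Now let \(e_0\) be stable, and write the left side of~\eqref{eq:V} as \(\sum_ja^jV_j(\omega)\).
By~\eqref{eq:volterra}, each \(V_j\) is analytic on \(\R\), and some \(V_j\) is nonzero.
Let \(\mathcal F\) be its real zero set.
The function \(V\) depends on \((a,\omega)\) only through finitely many of the values \(\delta^mu(0)\).
For \(v=\sin\theta\), it follows that \(V_j\) is rational in \(\omega\) in CT, and in \(e^{i\omega}\) in DT.
This gives the finiteness claim.

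Fix \(\omega\notin\mathcal F\) and a steady-state branch.
The map \((x,a)\mapsto\delta x-f(x,u)\) is analytic from \(C^1_b(\R)^n\times\R\) to \(C_b(\R)^n\) in CT, and from \(\ell^\infty(\Z)^n\times\R\) to \(\ell^\infty(\Z)^n\) in DT.
Its derivative in \(x\) at \((\pi_a,a)\) is invertible by exponential stability.
By the analytic implicit function theorem, \(\pi_a\) is analytic in \(a\in\mathcal I\).
Its Taylor coefficients at \(a=0\) are \(X_j(\omega t,\omega)\), because \(\delta-A\) is injective on bounded signals.
Hence, \(a\mapsto V(\pi_a(0),a,\omega)\) is analytic on \(\mathcal I\) with the nonzero Taylor series \(\sum_ja^jV_j(\omega)\).
Its zeros do not accumulate in \(\mathcal I\).

For any other \(a\), the regressor \(\varphi\) along \(\pi_a\) is almost periodic and spans \(\R^p\).
The averages of \(\varphi\varphi^\top\) over \([t,t+T]\) converge as \(T\to\infty\), uniformly in \(t\).
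The limit is positive definite, since a nonzero almost periodic function has positive mean square.
Along a solution converging to \(\pi_a\), the regressor changes by a bounded term that tends to zero.
The averages then have the same limit, uniformly in \(t\geq0\).
This proves (c).
\end{proof}

\begin{remark}
Exceptional frequencies do occur.
In the setting of Lemma~\ref{lem:lure}, let \(\psi(y)=y^2\), let the origin be stable, and suppose that \(G(\mu(\omega))=0\).
The steady-state response to \(a\sin\omega t\) then has \(Cx\equiv0\) for every \(a\).
The condition \(\omega\notin\mathcal F\) plays a role similar to the disjointness of spectra in~\cite{YL}.
\end{remark}

\begin{remark}
The mere existence of a fold is not enough for (c).
The system \(\dot x_1=-x_1+u\), \(\dot x_2=-2x_2+x_2^2+x_1\) has a fold at \(u=1\), but the eigenvalue \(-1\) does not reach it.
Under a sinusoid, \((x_1,u)\) converges to an ellipse, so the monomials of degree at most two are not PE.
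\end{remark}

\section{All initial conditions for almost all polynomial systems}
Theorem~\ref{thm:main} allows a null set of exceptional initial conditions away from the stable steady state.
Such a set could contain other attractors, including chaotic ones.
For generic polynomial systems in CT, we show that it is empty.

\begin{theorem}\label{thm:all}
Consider~\eqref{eq:poly} in CT with \(n\geq1\), \(d\geq2\), generic coefficients, and \(u=av(\omega t)\).
Let \(\phi\) be a polynomial dictionary for which \(v\) is rich.
Then there is a nonzero polynomial \(N(a,\omega)\) such that the following hold whenever \(N(a,\omega)\neq0\).
\begin{enumerate}[label=(\alph*)]
\item The trajectory from \emph{every} \(x(0)\in\R^n\) is informative, on every time interval on which it exists.
\item The regressor is PE along every solution that is bounded on \([0,\infty)\).
\end{enumerate}
\end{theorem}

Applying this to the monomials of each degree gives the following.

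\begin{corollary}
For the systems of Theorem~\ref{thm:all} and almost all \((a,\omega)\), no solution driven by \(u=a\sin\omega t\) satisfies a nonzero polynomial equation in \((x,u)\) on any time interval.
Consequently, any segment of any such input--state trajectory determines the system among all polynomial systems \(\dot x=\tilde f(x,u)\) on \(\R^n\), of any degree.
\end{corollary}

We need two known results on autonomous vector fields, together with an elementary fact.

\begin{proposition}[\cite{Ja,LR}]\label{prop:known}
Let \(n,d\geq2\), and let \(b\) be a polynomial vector field of degree \(d\) with generic coefficients in an algebraically closed field of characteristic zero.
\begin{enumerate}[label=(\alph*)]
\item \(b\) has no invariant irreducible subvariety of dimension \(1,\ldots,n-1\).
\item \(b_d\) has no invariant irreducible algebraic cone of dimension \(2,\ldots,n-1\).
\item \(b_d\) has no nonconstant homogeneous polynomial first integral.
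\end{enumerate}
\end{proposition}
\begin{proof}
A counterexample would be defined over a countable algebraically closed field, which embeds in \(\C\).
Also, any two generic complex tuples of the same length are related by an automorphism of \(\C\).
So it suffices to treat one generic complex \(b\) in each part.

Part (a) is in~\cite[Theorem~A and Section~5.2]{Ja}, which builds on work of Coutinho and Pereira~\cite{CP}.
For (b), we may assume \(n\geq3\).
Loray and Rebelo~\cite{LR} give a nonempty open set of homogeneous fields of degree \(d\) whose foliations of \(\C\mathbb P^{n-1}\) have finitely many singular points and only dense regular leaves.
These fields satisfy (b), and the open set contains a generic one.
For (c), the linear map \(Q\mapsto Q_xb_d\) on forms of degree \(m\geq1\) is injective for \(b_d=x_1^{d-1}x\), where it equals \(Q\mapsto mx_1^{d-1}Q\).
So it is injective for generic \(b_d\).
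\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let \(\mathcal T\) be the ring of complex multisines in \(\theta\), and \(K_0\) its fraction field.
Let \(K=K_0(a)\), with algebraic closure \(\bar K\).
Let \(\K\) be the algebraically closed field of Puiseux series in \(\omega\) over \(\bar K\).
The derivation \(\partial=d/d\theta\), with \(\partial a=0\), extends uniquely to \(\bar K\), and then coefficientwise to \(\K\).
So \(\D\) is a derivation of \(\K[x]\), and the function \(W\) in~\eqref{eq:W} belongs to \(\mathcal T[a,\omega,x]\).
By Lemma~\ref{lem:generic} and Proposition~\ref{prop:formal}, \(W(\hat x)=\hat W\neq0\) for every equilibrium curve.
In particular, \(W\neq0\).

We claim that the polynomials \(\D^kW\), \(k\geq0\), generate the unit ideal of \(\K[x]\).
If not, let \(\mathfrak p\neq0\) be a minimal prime over this ideal, and let \(m\leq n-1\) be its dimension.
In characteristic zero, the minimal primes over an ideal that is invariant under a derivation are invariant~\cite{Se}.
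Hence, \(\D\mathfrak p\subset\mathfrak p\).

\emph{Case \(m=0\).}
Then \(\mathfrak p\) is the ideal of a point \(\tilde x\in\K^n\) with \(W(\tilde x)=0\) and
\[
\omega\partial\tilde x=b(\tilde x)+Bav.
\]
If \(\tilde x\) had negative order in \(\omega\), its leading coefficient would be a nontrivial zero of \(b_d\).
So its order is nonnegative, and its constant term \(\tilde x_0\) gives a \(\bar K\)-point \((\tilde x_0,av)\) of some equilibrium curve \(\E\).
This curve remains irreducible over \(K_0\supset\C\), and \(av\) is transcendental over \(K_0\).
Hence, the polynomials over \(K_0\) that vanish at \((\tilde x_0,av)\) are exactly those that vanish on \(\E\).
The same is true of \((\hat x_0,u)\in\M(Y)^{n+1}\).

We may therefore identify \(K(\tilde x_0)\) with \(K(\hat x_0)\).
This respects \(\partial\), because the extension is algebraic over \(K\).
Now \(\tilde x=\hat x\), since the leading coefficient of a nonzero difference would lie in the kernel of the invertible matrix \(J(\hat x_0)\).
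So \(\hat W=W(\tilde x)=0\), a contradiction.

\emph{Case \(m\geq1\).}
We let \(\omega\) tend to zero.
The \emph{order} of a polynomial over \(\K\) is the least order in \(\omega\) of its coefficients.
If it is nonnegative, the \emph{reduction} \(\bar Q\) of the polynomial \(Q\) is obtained by setting \(\omega=0\).
Let \(\mathfrak p^h\subset\K[z,x]\) be the homogenization of \(\mathfrak p\).
Let \(\mathfrak p_0\subset\bar K[z,x]\) be the ideal of reductions of its elements of nonnegative order.
Reduction preserves the dimension of each graded piece.
So \(\mathfrak p_0\) has the same Hilbert function as \(\mathfrak p^h\), and its projective zero set has dimension \(m\).

Let \(f^h(z,x)\) be the homogenization of \(b(x)+Bav\) in degree \(d\).
The derivation \(Q\mapsto Q_xf^h+z^{d-1}\omega\partial Q\) preserves \(\mathfrak p^h\).
So \(Q\mapsto Q_xf^h\) preserves \(\mathfrak p_0\), and every \(m\)-dimensional component \(Z\) of its zero set is invariant.
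The coefficients of \(b+Bav\) are generic in \(\bar K\), because \(av\) is transcendental over \(\C\).
By Proposition~\ref{prop:known}~(a), \(Z\) lies in the hyperplane \(\{z=0\}\), where \(f^h=b_d\).
By Proposition~\ref{prop:known}~(b), \(Z\) equals this hyperplane.

Thus, \(m=n-1\) and \(\mathfrak p=(Q)\), where we take \(Q\) of order zero and of degree \(D\geq1\).
The reduction of its homogenization is a multiple of \(z^D\), so \(\bar Q\) is a nonzero constant.
Write \(\D Q=qQ\), where \(\deg q\le d-1\).
The reduction of \(\D Q\) is zero, so \(q\) has positive order by Gauss's lemma.
Since \(d\geq2\), the homogeneous parts of degree \(D+d-1\) give
\[
(Q_D)_x\,b_d=q_{d-1}Q_D.
\]
Rescale \(Q_D\) to order zero and reduce.
The result is a nonconstant homogeneous first integral of \(b_d\), contrary to Proposition~\ref{prop:known}~(c).
This proves the claim.

By linear algebra, the claim also holds over the subfield \(K(\omega)\).
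Clearing denominators, we obtain a finite identity
\begin{equation}\label{eq:bezout}
\sum\nolimits_kh_k\,\D^kW=M(\theta,a,\omega),
\end{equation}
with \(h_k\in\mathcal T[a,\omega,x]\) and \(0\neq M\in\mathcal T[a,\omega]\).
Let \(N\) be \(\omega\) times a nonzero Fourier coefficient of \(M\).
If \(N(a,\omega)\neq0\), then \(M(\omega t,a,\omega)\) is a nonzero multisine in \(t\).
By~\eqref{eq:bezout}, \(W\) cannot vanish on a segment of any trajectory.
This proves (a).

Suppose that (b) fails for a bounded solution.
Then there are times \(t_j\geq0\) and unit vectors \(c_j\) with \(\int_0^1(c_j^\top\varphi(t_j+t))^2dt\to0\).
All derivatives of \(\varphi\) are bounded.
After passing to a subsequence, \(\varphi(t_j+\cdot)\) converges in \(C^\infty[0,1]\) to a function with values in a hyperplane.
So every \(\D^kW\) tends to zero uniformly on these segments, while the \(h_k\) stay bounded.
By~\eqref{eq:bezout}, the translates of a nonzero multisine tend to zero uniformly on \([0,1]\).
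This is impossible, because they lie in one finite-dimensional space and translation preserves the moduli of their Fourier coefficients.
\end{proof}

\section{Conclusion}
For single-input analytic systems satisfying Assumption~\ref{ass:fold}, a multisine generator only needs to be rich by itself.
The order of the system adds no requirement and, unlike in the linear case, this remains true in steady state.
One sinusoid suffices for input--state dictionaries, and \(L\) sinusoids suffice for windows of length \(L\).
For generic continuous-time polynomial systems and polynomial dictionaries, no initial condition is exceptional.

These results are qualitative and concern exact data.
We do not bound the excitation level, which can be very small for small amplitudes or large dictionaries.
The fold condition is sufficient, and we do not claim that it is necessary.
A discrete-time version of Theorem~\ref{thm:all} is left open.

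\appendix
Let \(F(x,\tau)\) be holomorphic near the origin of \(\C^{n+1}\), with \(F(0,0)=0\).
Assume that \(0\) is an algebraically simple eigenvalue of \(J_0=F_x(0,0)\), with eigenvectors normalized by \(\ell r=1\), and that
\[
\alpha\coloneqq\tfrac12\ell F_{xx}(0,0)[r,r]\neq0,\qquad \beta\coloneqq\ell F_\tau(0,0)\ne0.
\]
Put \(\kappa\coloneqq-\alpha/\beta\).
The curve \(F=0\) is smooth, with local coordinate \(\xi=\ell x\), and \(\tau=\kappa\xi^2+O(\xi^3)\) on it.
So it has a unique local coordinate \(s=\xi+O(\xi^2)\) with \(\tau=\kappa s^2\).
Let \(\partial=d/d\tau\) act on \(\C((s))\), and define \(\Delta\) as in Section~IV.
As in~\eqref{eq:formal}, the equation \(\Delta\hat x=F(\hat x,\tau)\) has a unique solution \(\hat x\in\C((s))[[\omega]]^n\) whose coefficient \(\hat x_0(s)\) is the parametrization of this curve.
We give \(\xi,\tau,\omega\) the \emph{weights} \(1,2,3\).

The first lemma is the standard formal center manifold reduction.

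\begin{lemma}\label{lem:center}
There are \(\chi\in\C[[\xi,\tau,\omega]]^n\) and \(\gamma\in\C[[\xi,\tau,\omega]]\) with \(\ell\chi=\xi\) and
\begin{equation}\label{eq:center}
F(\chi,\tau)=
\begin{cases}
\chi_\xi\gamma+\omega\chi_\tau&\text{in CT},\\
\chi(\xi+\gamma,\tau+\omega,\omega)-\chi&\text{in DT}.
\end{cases}
\end{equation}
Up to terms of higher weight, \(\chi=r\xi\) and \(\gamma=\alpha\xi^2+\beta\tau\).
\end{lemma}
\begin{proof}
Write \(\chi=r\xi+\sum_{m\geq1}\zeta_m\), where \(\zeta_m\) is homogeneous of ordinary degree \(m\) with values in \(\ker\ell\).
Define \(\gamma=\ell F(\chi,\tau)\).
Then~\eqref{eq:center} holds after multiplication by \(\ell\).
Since \(\ell J_0=0\), the linear part of \(\gamma\) is \(\beta\tau\), and its part of degree \(m\) involves only \(\zeta_1,\ldots,\zeta_{m-1}\).

After multiplication by \(I-r\ell\), the part of~\eqref{eq:center} of degree \(m\) expresses \((J_0-\mathcal N)\zeta_m\) through \(\zeta_1,\ldots,\zeta_{m-1}\).
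Here, \(\mathcal N\zeta=\beta\tau\zeta_\xi+\omega\zeta_\tau\) in CT, and \(\mathcal N\zeta=\zeta(\xi+\beta\tau,\tau+\omega,\omega)-\zeta\) in DT.
The operator \(\mathcal N\) preserves the degree and raises the weight, so it is nilpotent in each degree.
It commutes with \(J_0\), which is invertible on \(\ker\ell\).
So each \(\zeta_m\) is uniquely determined.
For \(m=1\), the equation is \((J_0-\mathcal N)\zeta_1=-(I-r\ell)F_\tau(0,0)\tau\), so \(\zeta_1\) has no \(\xi\) term.
The stated leading terms follow.
\end{proof}

The next series arises, after scaling, from the logarithmic derivative of an Airy function.

\begin{lemma}\label{lem:airy}
The series \(R\in\C[[\eta]]\) defined by \(R(0)=1\) and
\begin{equation}\label{eq:airy}
\eta(R-3\eta R')=R^2-1
\end{equation}
is transcendental over \(\C(\eta)\).
\end{lemma}
\begin{proof}
Write \(R=1+\sum_{k\geq1}(-1)^{k-1}\rho_k\eta^k\).
Then \(\rho_1=1/2\) and
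\[
2\rho_k=(3k-4)\rho_{k-1}+\sum\nolimits_{j=1}^{k-1}\rho_j\rho_{k-j},\qquad k\geq2.
\]
By induction, \(\rho_k\geq(k-1)!/2\).
So \(R\) diverges, whereas an algebraic power series converges by Puiseux's theorem.
\end{proof}

\begin{lemma}\label{lem:local}
There is \(\hat r\in\C((s))[[\omega]]^n\) such that, for every \(\Phi\in\C[[x,\tau,\omega]]\),
\[
\Phi(\hat x,\tau,\omega)=0\quad\Longrightarrow\quad\Phi_x(\hat x,\tau,\omega)\,\hat r=0.
\]
The coefficient of \(\omega^0\) in \(\hat r\) is the eigenvector \(r^*(s)\) of \(F_x(\hat x_0,\tau)\), with \(\ell r^*=1\), for the eigenvalue that vanishes at \(s=0\).
\end{lemma}
\begin{proof}
\emph{Step 1: scaling.}
Define \(\eta\) by \(\omega=2\alpha\kappa s^3\eta\).
This embeds \(\C[[s,\eta]]\) in \(\C((s))[[\omega]]\), and on this subring
\[
\omega\partial=\alpha s\eta\,(s\partial_s-3\eta\partial_\eta).
\]
We look for \(\hat\xi=sZ\), with \(Z\in\C[[s,\eta]]\) and \(Z(0,0)=1\), that solves \(\Delta\hat\xi=\gamma(\hat\xi,\tau,\omega)\).
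By Lemma~\ref{lem:center}, this equation reads
\[
s^{-2}\Delta(sZ)=\alpha(Z^2-1)+s\,E(Z,\eta,s)
\]
for some \(E\in\C[Z,\eta][[s]]\).
The left side is linear in \(Z\) and raises the total degree in \((s,\eta)\).
So the part of degree \(m\geq1\) expresses \(2\alpha Z_m\) through the homogeneous parts \(Z_0,\ldots,Z_{m-1}\), and a solution exists.
The terms \((\omega\partial)^j(sZ)\) with \(j\geq2\) are divisible by \(s^3\).
Hence, in both time domains, \(Z(0,\eta)\) satisfies~\eqref{eq:airy} and equals \(R\).

\emph{Step 2: \(\hat x=\chi(\hat\xi,\tau,\omega)\).}
By~\eqref{eq:center}, the right side solves \(\Delta x=F(x,\tau)\).
In CT, this is the chain rule.
In DT, it holds because the automorphism \(e^{\omega\partial}\) sends \((\hat\xi,\tau,\omega)\) to \((\hat\xi+\gamma,\tau+\omega,\omega)\).
The coefficient of \(\omega^0\) is \(rs+O(s^2)\) and solves \(F(x,\kappa s^2)=0\), so it is \(\hat x_0\).
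The claim follows from uniqueness of \(\hat x\).
In particular, \(\hat x\in s\,\C[[s,\eta]]^n\).
By Taylor's formula, substitution of \(\hat x\) in this ring agrees with substitution by expansion at \(\hat x_0\).

\emph{Step 3: no nonzero \(S\in\C[[\xi,\tau,\omega]]\) vanishes at \(\hat\xi\).}
Let \(S_m\) be the part of \(S\) of lowest weight \(m\). Then
\[
S(\hat\xi,\tau,\omega)=s^m\big(S_m(R(\eta),\kappa,2\alpha\kappa\eta)+O(s)\big).
\]
In a monomial of weight \(m\), the exponents of \(\xi\) and \(\omega\) determine that of \(\tau\).
So \(S_m(\cdot,\kappa,\cdot)\) is a nonzero polynomial, and the right side is nonzero by Lemma~\ref{lem:airy}.

\emph{Step 4: differentiation.}
If \(\Phi(\hat x,\tau,\omega)=0\), then Steps~2 and~3 show that \(\Phi(\chi,\tau,\omega)=0\) in \(\C[[\xi,\tau,\omega]]\).
Differentiating in \(\xi\) and substituting \(\hat\xi\) gives the desired identity, with \(\hat r\coloneqq\chi_\xi(\hat\xi,\tau,\omega)\).

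It remains to identify \(\hat r\) at \(\omega=0\).
There, \(\gamma(\hat\xi,\tau,\omega)=\Delta\hat\xi\) vanishes.
Differentiating~\eqref{eq:center} in \(\xi\) and evaluating at \(\xi=\hat\xi\), \(\omega=0\) gives \(F_x\chi_\xi=\gamma_\xi\chi_\xi\) in both time domains.
Moreover, \(\gamma_\xi=O(s)\) and \(\ell\chi_\xi=1\).
Since the zero eigenvalue of \(J_0\) is simple, this eigenvector is \(r^*(s)\).
\end{proof}

\end{document}
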